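\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,natbib,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\Thit}{T_{\mathrm{hit}}}
\newcommand{\spn}[1]{\Vert #1\Vert_{\mathrm{span}}}

\title{A Short Proof of the Single-Policy Guarantee for Average-Reward Offline RL, with Linear Transient Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zurek, Zamir, and Chen that pessimistic value iteration with quantile clipping attains the optimal single-policy rate in average-reward offline reinforcement learning. We give a short, self-contained proof for the unmodified algorithm. The main step is to write down a deterministic vector, built from two Poisson solutions and their squares, on which the pessimistic Bellman operator gains almost as much as the target policy does. Monotonicity then transfers this gain to the output of the algorithm. The proof needs no occupancy measures, no estimates for the empirical Markov chain, and no bias-span bound for an empirical value function. It also gives a stronger result: the amount of data required at transient states is linear, rather than quadratic, in the policy hitting radius, which matches the known lower bound up to a logarithmic factor.
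\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a policy must be chosen from a fixed dataset that may cover the environment very unevenly. One would like to compete with any target policy that the data covers, at a cost determined by that policy alone. The average-reward criterion makes this delicate. A learned policy may eventually wander out of the well-sampled region, and its long-run reward then depends on whether it can find its way back.

\citet{zzc} obtained the first guarantee of this kind. For a target policy $\pi$ with stationary distribution $\mu^\pi$, bias $h^\pi$, and hitting radius $\Thit$, their algorithm loses at most $\widetilde O\big(\sqrt{S(\spn{h^\pi}+1)/m}\big)$ in gain, provided that each pair $(s,\pi(s))$ has $m\mu^\pi(s)+\widetilde O(\Thit^2)$ samples. The proof is long. It bounds the error in terms of the span of a random pessimistic value function, using a coupling of discounted occupancy measures and a self-bounding variance estimate. It then shows that this random span is $O(\spn{h^\pi}+1)$, which requires control of hitting times in the empirical chain. The second stage is the source of the term $\Thit^2$.

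\subsection{Our contributions}

We prove the main theorem of \citet[Theorem 3.2]{zzc}, together with its extension to suboptimal target policies (their Theorem B.20), for the same algorithm with the same parameters. Both stages above are replaced by a one-step calculation on the explicit vector
\begin{equation}\label{eq:W}
W=\frac{(f+f^2)+(v+v^2)}{\lambda}.
\end{equation}
Here $\lambda$ is a scalar, $f$ is a shift of $\lambda h^\pi$, and $v$ solves a Poisson equation whose right-hand side measures the inverse sample sizes. We also shorten the supporting arguments. Monotonicity of the pessimistic operator follows from two elementary inequalities, without differentiation, and one leave-one-out family suffices. Beyond textbook facts, the only result we import is the empirical Bernstein inequality.

The shorter proof needs only $m\mu^\pi(s)+\widetilde O(\Thit)$ samples from each $(s,\pi(s))$. This removes the factor of $\Thit$ that separates the upper and lower bounds on transient coverage in \citet{zzc}.

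\subsection{Related work}

We begin with offline RL. The algorithm, quantile clipping, and the hitting radius are due to \citet{zzc}, who build on the discounted methods of \citet{rashidinejad} and \citet{li}. Earlier average-reward guarantees \citep{gabbianelli,ozdaglar} involve complexity parameters that are uniform over policies. We know of no proof of the theorem other than the original one.

The closest later work is \citet[Sections 4.3 and 5.3]{wang}, which analyzes a quantile-clipped operator with nonuniform sample sizes in order to learn from a single trajectory. Three devices used below appear there: an auxiliary bias function for the inverse sample sizes, decoupling by fixing the value of one state, and the passage from a pessimistic Bellman inequality to a bound on the gain. That analysis works with capped value functions and stopped occupancy measures. Its stated bound measures coverage over all stationary flows and contains the span of the auxiliary bias as an additive error. Such a term need not vanish as $m\to\infty$ under the coverage condition considered here. In our proof this span only has to be below a constant, and it does not enter the error.

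Our remaining tools also have precedents. The leave-one-out method comes from \citet{agarwal} and has been sharpened for plug-in estimators by \citet{bracketing}. The union bound over clipping levels is taken from \citet{zzc}. Making a Bernstein update monotone by taking a maximum of two terms goes back to \citet{mvp}. The squares in \eqref{eq:W} are a one-step form of the total-variance argument used by \citet{azar}, and correcting a test function by a Poisson solution is classical \citep{kushner}. What is new is the comparison vector \eqref{eq:W} and the proof it makes possible.

\section{Background and problem setup}

\subsection{Background}

Consider a Markov decision process with state set $\St$ of size $S$, action set $\A$ of size $A$, transition rows $P_{sa}$, and rewards $r(s,a)\in[0,1]$. Inequalities, products, and scalar functions of vectors are entrywise, and $\wedge$ denotes the minimum. For a distribution $p$ on $\St$ and $X\in\R^\St$, we write $pX$ for the mean and $\Var_p[X]=p(X^2)-(pX)^2$ for the variance. The span is $\spn{X}=\max X-\min X$. For $Q\in\R^{\St\times\A}$, let $(MQ)(s)=\max_a Q(s,a)$.

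A deterministic policy $\pi$ has transition matrix $P_\pi$ and reward vector $r_\pi$. We use the following standard facts \citep[Chapter 8 and Appendix A]{puterman}. The Ces\`aro limit $P_\pi^\infty$ of the powers of $P_\pi$ is a stochastic matrix satisfying $P_\pi^\infty P_\pi=P_\pi^\infty$, and the gain of $\pi$ is $\rho^\pi=P_\pi^\infty r_\pi$. The optimal gain is denoted by $\rho^\star$. We call $\pi$ unichain if $P_\pi$ has exactly one recurrent class. In that case it has a unique stationary distribution $\mu^\pi$, its gain is $\rho^\pi=(\mu^\pi r_\pi)\one$, and its bias satisfies
\begin{equation}\label{eq:poisson}
P_\pi h^\pi-h^\pi=\rho^\pi-r_\pi .
\end{equation}

\subsection{Offline RL setting}

The rewards are known. For each $(s,a)$ the learner receives a nonrandom number $n(s,a)$ of draws from $P_{sa}$, and all draws are independent. Their empirical distribution is $\Phat_{sa}$, taken to be uniform if $n(s,a)=0$. The total sample size is $N=\sum_{s,a}n(s,a)$. We assume $N\ge2$, which the coverage conditions below imply.

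Let $\eta_s=\inf\{t\ge0:S_t=s\}$ be the first time the chain visits $s$. The \emph{policy hitting radius} is
\[
\Thit(P,\pi)=\min_{s^\star}\max_{s}\E^\pi_s[\eta_{s^\star}].
\]
It is finite for unichain $\pi$. It equals $0$ if $S=1$ and is at least $1$ otherwise.

\section{Main results}

\subsection{Algorithm}\label{sec:alg}

We restate Algorithm 1 of \citet{zzc}, with the discount factor prescribed by their theorem. Given $\delta\in(0,1)$, set
\[
\gamma=1-\frac1N,\qquad
\alpha=8\log\frac{6S^2AN^2}{\delta},\qquad
\beta_{sa}=\frac{\alpha}{\max\{n(s,a)-1,1\}},\qquad
K=\lceil N\log(2N^2)\rceil .
\]
Quantile clipping maps $V\in\R^\St$ to $T_{sa}V=V\wedge q_{sa}(V)$, where
\[
q_{sa}(V)=\begin{cases}
\max\{t\in\R:\Phat_{sa}(V\ge t)\ge\beta_{sa}\} & \text{if }\beta_{sa}\le1,\\
\min V & \text{if }\beta_{sa}>1 .
\end{cases}
\]
Define a Bernstein penalty and a penalized mean by
\[
B_{sa}(X)=\max\Big\{\sqrt{\beta_{sa}\Var_{\Phat_{sa}}[X]},\ \beta_{sa}\spn{X}\Big\},
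\qquad
G_{sa}(V)=\Phat_{sa}T_{sa}V-B_{sa}(T_{sa}V).
\]
The penalty called $b(s,a,V)$ in \citet{zzc} is $B_{sa}(T_{sa}V)+5/N$. Starting from $\Qhat_0=\zero$, the algorithm computes
\begin{equation}\label{eq:update}
\Qhat_{t}(s,a)=r(s,a)+\gamma\max\Big\{G_{sa}(M\Qhat_{t-1})-\frac5N,\ \min M\Qhat_{t-1}\Big\},
\qquad t=1,\dots,K,
\end{equation}
and returns a deterministic policy $\pihat$ that is greedy for $\Qhat_K$. In terms of state values, $M\Qhat_t=L^t\zero$, where
\[
(LV)(s)=\max_a\Big[r(s,a)+\gamma\max\Big\{G_{sa}(V)-\frac5N,\ \min V\Big\}\Big].
\]
The next lemma expresses the monotonicity and shift properties found by \citet{zzc}. We give a new proof in Appendix \ref{app:mono}.

\begin{lem}\label{lem:mono}
If $V\le V'+c\one$ with $c\in\R$, then $G_{sa}(V)\le G_{sa}(V')+c$ for all $(s,a)$, and $LV\le LV'+\gamma c\one$. In particular, $G_{sa}$ is $1$-Lipschitz and $L$ is a $\gamma$-contraction in $\Vert\cdot\Vert_\infty$, and $G_{sa}(V)\le\max V$.
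\end{lem}

\subsection{Main theorem}

\begin{thm}\label{thm:main}
Let $\delta\in(0,1)$, let $\pi$ be a deterministic unichain policy, and let $m\ge1$. Suppose that
\begin{equation}\label{eq:coverage}
n(s,\pi(s))\ge m\mu^\pi(s)+42\,\alpha\,\Thit(P,\pi)+1\qquad\text{for all }s\in\St .
\end{equation}
Then with probability at least $1-\delta$, the output $\pihat$ of the algorithm in Section \ref{sec:alg} satisfies
\[
\rho^{\pihat}\ge\rho^\pi-32\sqrt{\frac{S(\spn{h^\pi}+1)\alpha}{m}}\;\one .
\]
\end{thm}

The proof is in Appendix \ref{app:proof}. Theorem 3.2 of \citet{zzc} concerns a gain-optimal $\pi$. It assumes $n(s,\pi(s))\ge m\mu^\pi(s)+\alpha(C_2\Thit)^2+4$ and bounds $\rho^\star-\rho^{\pihat}$ by $\sqrt{C_1S(\spn{h^\pi}+1)\alpha/m}$ with probability $1-5\delta$, for some absolute constants $C_1,C_2$. Since $\Thit^2\ge\Thit$, Theorem \ref{thm:main} implies that statement with $C_1=1024$ and $C_2=7$.

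Linear dependence on $\Thit$ is the best possible. By \citet[Theorem 3.3]{zzc}, for all $T\ge4$, all $m$, and all $\delta\le e^{-9}$, there is a family of instances with $\Thit\le T$ and $n(s,\pi(s))\ge m\mu^\pi(s)+\frac T6\log\frac1\delta$ on which no algorithm can keep the probability of losing $1/2$ in gain below $\delta$. Condition \eqref{eq:coverage} differs from this only by constants and by having $\alpha$ in place of $\log\frac1\delta$.

\section{Proof sketch}

Let $\Vhat=M\Qhat_{K-1}$. A leave-one-out argument shows that the last update underestimates the true Bellman update, and hence that $\rho^{\pihat}\ge(\min\Vhat/N)\one$. It remains to bound $\Vhat$ from below. Since $L$ is monotone and $\Vhat$ is nearly its fixed point, it suffices to find any $W\ge\zero$ with $LW\ge W+\rho^\pi-\varepsilon\one$.

Write $H=\spn{h^\pi}$ and $\beta_s=\beta_{s\pi(s)}$. Without sampling error and penalties, a shift of $h^\pi$ would work by \eqref{eq:poisson}. For a vector $x$ with entries in $[0,1]$, these two effects cost at most the empirical variance of $x$ plus $O(\beta_s)$ at state $s$. We pay for the two parts separately.

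The variance is paid for by replacing $x$ with $x+x^2$, because the mean of $x^2$ exceeds the squared mean of $x$ by exactly the variance. We apply this to $f=\lambda(h^\pi-\min h^\pi)$. After division by $\lambda$, the square perturbs \eqref{eq:poisson} by only $O(\lambda H)$.

The remaining cost $O(\beta_s/\lambda)$ is too large at poorly sampled states, but its stationary average is small, since $\kappa=\sum_s\mu^\pi(s)\beta_s\le S\alpha/m$. We therefore add a vector $v$ whose drift under $P_\pi$ is $42(\beta_s-\kappa)$, which exchanges $\beta_s$ for its average. The transient coverage assumption is used only to ensure that $v$ fits in $[0,1]$, so that $v^2$ can pay for the variance of $v$. The total loss is $O(\lambda H+\kappa/\lambda)$, and optimizing $\lambda$ gives the theorem.

The span of $W$ may be of order $1/\lambda$, far larger than $H$. This is harmless, and it explains why the original span estimate, with its $\Thit^2$ samples, can be dropped.

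\section{Conclusion}

The single-policy guarantee for quantile-clipped value iteration follows from monotonicity, one concentration inequality, and one explicit comparison vector. The same argument determines the dependence of transient coverage on the hitting radius. Because $\alpha$ contains $\log N$, the transient requirement still grows slowly with the size of the dataset. It would be interesting to know whether a technique such as that of \citet{bracketing} can remove this growth.

\appendix

\section{Additional notation and elementary facts}\label{app:facts}

Let $\phi(t)=t+t^2$ and $\delta_0=2e^{-\alpha/8}=\delta/(3S^2AN^2)$. We record some direct consequences of the definitions.

The penalty $B_{sa}$ is a maximum of two seminorms, so it is a seminorm, and it vanishes on constant vectors. Since $\Var_p[X]=\frac12\sum_{i,j}p(i)p(j)(X(i)-X(j))^2$, we have
\begin{equation}\label{eq:lip}
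B_{sa}(\psi(X))\le k\,B_{sa}(X)\quad\text{whenever $\psi$ is $k$-Lipschitz on the entries of $X$.}
\end{equation}

The level $q=q_{sa}(V)$ is an entry of $V$, is nondecreasing in $V$, and increases by $c$ when $c\one$ is added to $V$. Moreover $\Phat_{sa}(V>q)<\beta_{sa}$, by maximality of $q$ if $\beta_{sa}\le1$ and trivially otherwise. Clipping therefore lowers the empirical mean by at most $\beta_{sa}\spn V\le B_{sa}(V)$. By \eqref{eq:lip} it does not increase the penalty. Hence
\begin{equation}\label{eq:unclip}
G_{sa}(V)\ge\Phat_{sa}V-2B_{sa}(V).
\end{equation}

\section{Proof of main theorem}\label{app:proof}

\subsection{Monotonicity}\label{app:mono}

\begin{proof}[Proof of Lemma \ref{lem:mono}]
Fix $(s,a)$, drop it from the notation, and put $p=\Phat_{sa}$. We have $G(\zero)=0$ and $G(V+c\one)=G(V)+c$, so every claim follows once we show that $V\le V'$ implies $G(V)\le G(V')$. If $\beta>1$ then $G(V)=\min V$ and this is clear.

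Let $\beta\le1$. Set $X=TV$, $Y=TV'$, and $D=Y-X\ge\zero$. We must show that $B(Y)-B(X)\le pD$.

Suppose first that $B(Y)=\beta\spn Y$. Because of clipping, the set on which $Y$ attains its maximum has $p$-mass at least $\beta$. On that set $D\ge\max Y-\max X\ge0$. Using $\min Y\ge\min X$, we get
\[
B(Y)-B(X)\le\beta(\spn Y-\spn X)\le\beta(\max Y-\max X)\le pD .
\]

Otherwise $B(Y)=\sqrt\beta\,\sigma_Y>\beta\spn Y$, where $\sigma$ denotes standard deviation under $p$. By the Cauchy--Schwarz inequality and $D\ge\zero$,
\[
\sigma_Y(\sigma_Y-\sigma_X)\le\operatorname{Cov}_p(Y-X,Y)=p\big[D\,(Y-(pY)\one)\big]\le\spn Y\,pD .
\]
Thus $B(Y)-B(X)\le\sqrt\beta(\sigma_Y-\sigma_X)\le(\sqrt\beta\spn Y/\sigma_Y)\,pD\le pD$.
\end{proof}

\subsection{Optimization}

\begin{lem}\label{lem:opt}
The vector $\Vhat=M\Qhat_{K-1}$ satisfies $\zero\le\Vhat\le N\one$ and $\Vhat\le L\Vhat\le\Vhat+N^{-2}\one$.
\end{lem}
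\begin{proof}
Since $\zero\le L\zero\le\one$, Lemma \ref{lem:mono} and induction give $\zero\le L^{t+1}\zero-L^t\zero\le\gamma^t\one$ for all $t\ge0$. Summing over $t<K-1$ proves the first claim. Taking $t=K-1$ proves the second, because $\gamma\ge1/2$ gives $\gamma^{K-1}\le2e^{-K/N}\le N^{-2}$.
\end{proof}

\subsection{Concentration}

We use the empirical Bernstein inequality \citep[Theorem 4]{mp} in the following form. Let $Z_1,\dots,Z_n$ be i.i.d.\ with values in $[0,1]$, where $n\ge2$. Let $\bar Z$ be their average and let $\hat\sigma^2=\frac1n\sum_i(Z_i-\bar Z)^2$. For every $\ell>0$, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:mp}
\E Z_1-\bar Z\le\sqrt{\frac{2\hat\sigma^2\ell}{n-1}}+\frac{7\ell}{3(n-1)} .
\end{equation}

\begin{lem}\label{lem:conc}
Let $X\in\R^\St$ be independent of the samples from $(s,a)$. Then each of the two inequalities $\pm(P_{sa}-\Phat_{sa})X\le B_{sa}(X)$ fails with probability at most $\delta_0$.
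\end{lem}
\begin{proof}
If $\beta_{sa}>1$, both inequalities hold surely, since $B_{sa}(X)\ge\spn X$. Otherwise $n(s,a)\ge2$, as $\alpha>1$. Condition on $X$, which we may assume is nonconstant. Rescale $\pm X$ to $[0,1]$ and apply \eqref{eq:mp} with $\ell=\alpha/8$. The resulting upper bound is
\[
\tfrac12\sqrt{\beta_{sa}\Var_{\Phat_{sa}}[X]}+\tfrac7{24}\beta_{sa}\spn X\le B_{sa}(X).\qedhere
\]
\end{proof}

\subsection{Pessimism}

\begin{lem}\label{lem:pess}
With probability at least $1-\delta/3$, we have $\rho^{\pihat}\ge(\min\Vhat/N)\one$.
\end{lem}
\begin{proof}
For $s\in\St$ and $u\in\{j/N:j=1,\dots,N^2\}$, modify $L$ by setting coordinate $s$ of its output to the constant $u$. The modified map is a $\gamma$-contraction that does not use the samples drawn at state $s$. Its fixed point $V^{s,u}$ is therefore independent of those samples.

Apply Lemma \ref{lem:conc} at $(s,a)$ to $X=V^{s,u}\wedge V^{s,u}(s')$, for each of the $S^2AN^2$ choices of $(s,a,u,s')$. With probability at least $1-\delta/3$, all these vectors satisfy $\Phat_{sa}X-B_{sa}(X)\le P_{sa}X$. Since $T_{sa}V^{s,u}$ is one of them, on this event
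\begin{equation}\label{eq:loo}
G_{sa}(V^{s,u})\le P_{sa}T_{sa}V^{s,u}\le P_{sa}V^{s,u}\qquad\text{for all }s,a,u .
\end{equation}

Given $s$, choose $u$ within $1/N$ of $\Vhat(s)\in[0,N]$, and let $d=\Vert\Vhat-V^{s,u}\Vert_\infty$. At every state other than $s$, the vector $V^{s,u}$ agrees with $LV^{s,u}$, while $\Vhat$ is within $N^{-2}$ of $L\Vhat$ by Lemma \ref{lem:opt}. Hence $d\le\max\{1/N,\ N^{-2}+\gamma d\}$, which forces $d\le1/N$. As $G_{sa}$ is $1$-Lipschitz, \eqref{eq:loo} gives $G_{sa}(\Vhat)\le P_{sa}\Vhat+2/N$.

Also $\min\Vhat\le P_{sa}\Vhat$, so \eqref{eq:update} yields $\Qhat_K(s,a)\le r(s,a)+\gamma P_{sa}\Vhat$ for all $(s,a)$. Since $\pihat$ is greedy for $\Qhat_K$,
\[
\Vhat\le L\Vhat=M\Qhat_K\le r_{\pihat}+\gamma P_{\pihat}\Vhat .
\]
Multiplying by $P_{\pihat}^\infty$ gives $\rho^{\pihat}\ge(1-\gamma)P_{\pihat}^\infty\Vhat\ge(\min\Vhat/N)\one$.
\end{proof}

\subsection{Policy hitting radius lemma}

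From now on, assume the hypotheses of Theorem \ref{thm:main}. A single subscript $s$ stands for the pair $(s,\pi(s))$. We abbreviate
\[
\Thit=\Thit(P,\pi),\qquad H=\spn{h^\pi},\qquad\rho=\mu^\pi r_\pi,\qquad\kappa=\sum_s\mu^\pi(s)\beta_s .
\]
Condition \eqref{eq:coverage} implies $\beta_s\big(m\mu^\pi(s)+42\alpha\Thit\big)\le\alpha$, and by definition $\beta_s\ge\alpha/N\ge5/N$. Therefore
\begin{equation}\label{eq:kappa}
42\,\Thit\max_s\beta_s\le1
\qquad\text{and}\qquad
\frac5N\le\kappa\le\frac{S\alpha}{m}.
\end{equation}

\begin{lem}\label{lem:v}
There is a deterministic $v\in[0,1]^\St$ such that $P_sv-v(s)=42(\beta_s-\kappa)$ for all $s$.
\end{lem}
\begin{proof}
Since $\pi$ is unichain, the left kernel of $P_\pi-I$ is spanned by $\mu^\pi$. The right-hand side has mean zero under $\mu^\pi$, so a solution $v\in\R^\St$ exists. Let $s^\star$ attain the minimum in the definition of $\Thit$. The process $v(S_t)-42\sum_{k<t}(\beta_{S_k}-\kappa)$ is a martingale with bounded increments, and $\E_s^\pi[\eta_{s^\star}]\le\Thit<\infty$. Optional stopping gives
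\[
v(s^\star)-v(s)=42\,\E^\pi_s\sum_{k<\eta_{s^\star}}(\beta_{S_k}-\kappa)
\in\Big[-42\Thit\kappa,\ 42\Thit\big(\max_{s'}\beta_{s'}-\kappa\big)\Big].
\]
By \eqref{eq:kappa} this interval has length at most $1$, so a shift of $v$ lies in $[0,1]^\St$.
\end{proof}

\subsection{Error analysis}

We first show that adding a square pays for the variance in both the penalty and the sampling error.

\begin{lem}\label{lem:square}
If $x\in[0,1]^\St$ and $(P_s-\Phat_s)x\le B_s(x)$, then
\[
\Phat_s\phi(x)-2B_s(\phi(x))-\phi(x(s))\ge\big(1+2x(s)\big)\big(P_sx-x(s)\big)-21\beta_s .
\]
\end{lem}
\begin{proof}
Let $\sigma^2=\Var_{\Phat_s}[x]$. The convex function $\phi$ lies above its tangent at $x(s)$, whose slope $1+2x(s)$ belongs to $[1,3]$. Thus
\begin{align*}
\Phat_s\phi(x)=\sigma^2+\phi(\Phat_sx)
&\ge\sigma^2+\phi(x(s))+\big(1+2x(s)\big)\big(\Phat_sx-x(s)\big)\\
&\ge\sigma^2+\phi(x(s))+\big(1+2x(s)\big)\big(P_sx-x(s)\big)-3B_s(x).
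\end{align*}
Since $\phi$ is $3$-Lipschitz on $[0,1]$, \eqref{eq:lip} gives $2B_s(\phi(x))\le6B_s(x)$. Finally, by the inequality of arithmetic and geometric means,
\[
9B_s(x)\le\max\{9\sigma\sqrt{\beta_s},\,9\beta_s\}\le\sigma^2+\tfrac{81}{4}\beta_s\le\sigma^2+21\beta_s.\qedhere
\]
\end{proof}

We can now verify the comparison vector \eqref{eq:W}.

\begin{lem}\label{lem:sub}
Fix $\lambda>0$ with $\lambda(H+1)\le1$. There is a deterministic $W\ge\zero$ such that, with probability at least $1-2\delta/3$,
\[
LW\ge W+g\one,\qquad\text{where}\quad g=\rho-2\lambda H-\frac{126\kappa}{\lambda}-\frac{9}{\lambda N}.
\]
\end{lem}
\begin{proof}
Take $v$ from Lemma \ref{lem:v}, and set
\[
f=\lambda\big(h^\pi-(\min h^\pi)\one\big),\qquad W=\frac{\phi(f)+\phi(v)}{\lambda}.
\]
The entries of $f$ lie in $[0,\lambda H]\subseteq[0,1]$, so those of $W$ lie in $[0,4/\lambda]$. By \eqref{eq:poisson}, $P_sf-f(s)=\lambda(\rho-r_\pi(s))$.

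Both $f$ and $v$ are deterministic. By Lemma \ref{lem:conc}, they satisfy the hypothesis of Lemma \ref{lem:square} at every $s$, except with probability $2S\delta_0\le2\delta/3$. On this event, apply \eqref{eq:unclip}, then the seminorm bound $\lambda B_s(W)\le B_s(\phi(f))+B_s(\phi(v))$, and then Lemma \ref{lem:square} to $f$ and to $v$:
\begin{align*}
\lambda\big(G_s(W)-W(s)\big)
&\ge\big(1+2f(s)\big)\lambda\big(\rho-r_\pi(s)\big)+42\big(1+2v(s)\big)(\beta_s-\kappa)-42\beta_s\\
&\ge\lambda\big(\rho-r_\pi(s)\big)-2\lambda^2H-126\kappa .
\end{align*}
The second line uses $0\le f(s)\le\lambda H$, $|\rho-r_\pi(s)|\le1$, and $1\le1+2v(s)\le3$. Since $G_s(W)\le\max W\le4/\lambda$ and $\lambda\le1$, we conclude that
\[
(LW)(s)\ge r_\pi(s)+\gamma G_s(W)-\frac5N
\ge r_\pi(s)+G_s(W)-\frac{9}{\lambda N}
\ge W(s)+g.\qedhere
\]
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
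Let $\varepsilon=32\sqrt{\kappa(H+1)}$. By \eqref{eq:kappa}, it suffices to show that $\rho^{\pihat}\ge(\rho-\varepsilon)\one$ with probability at least $1-\delta$. This is trivial if $\varepsilon\ge1$. Otherwise $\lambda=8\sqrt{\kappa/(H+1)}$ satisfies $\lambda(H+1)=\varepsilon/4\le1$, and the conclusions of Lemmas \ref{lem:pess} and \ref{lem:sub} hold together with probability at least $1-\delta$.

On this event, let $c=\min(\Vhat-W)$, attained at a state $s$. Then $\Vhat\ge W+c\one$, so Lemmas \ref{lem:opt}, \ref{lem:mono}, and \ref{lem:sub} give, in that order,
\[
W(s)+c+N^{-2}=\Vhat(s)+N^{-2}\ge(L\Vhat)(s)\ge(LW)(s)+\gamma c\ge W(s)+g+\gamma c .
\]
Hence $c/N\ge g-N^{-2}$. Also $\min\Vhat\ge c$, because $W\ge\zero$. Using $\lambda\le1$ and $10/N\le2\kappa$, we obtain
\[
\frac{\min\Vhat}{N}
\ge\rho-2\lambda H-\frac{126\kappa}{\lambda}-\frac{10}{\lambda N}
\ge\rho-2\lambda(H+1)-\frac{128\kappa}{\lambda}
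=\rho-\varepsilon .
\]
Lemma \ref{lem:pess} now gives $\rho^{\pihat}\ge(\rho-\varepsilon)\one$.
\end{proof}

\end{document}
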